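# The Collision Profiles of Data-Independent Hashing on the Sphere in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash families for point-to-hyperplane search are compared by their collision probability p(t), a function of the inner product t between a point and the query normal. This paper determines which functions can occur for data-independent schemes on the unit sphere of ℝ^d. We work at the scale p(t)^{2/d} as d → ∞, after averaging over arbitrarily short fixed intervals of t. This scale decides the search exponent for n points when d = Θ(log n). The possible limits are exactly the upper envelopes of the functions

$$\frac{2\,[(t-a)(b-t)]_+}{(b-a)(1-t^2)},\qquad -1\le a<b\le 1,$$

and a variant of spherical caps realizes each of them. The result covers asymmetric hashing, filters and multi-probe lookup. It gives the exact trade-off between storage and query cost, counted in buckets and candidates, for hyperplane, annulus and more general angular queries. It also shows that Euclidean locality-sensitive hashing with approximation c obeys the sharp bound 1 − p₁^{2/d} ≥ (1 − p₂^{2/d})/c² − o(1), however small p₂ is. The proof rests on a sharp inequality between the variance of an inner product and two conditional entropies.

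## 1. Introduction

Locality-sensitive hashing (LSH) is a standard tool for searching large collections of vectors. Its classic task is to find a point close to a query point. Active learning with SVMs asks instead for a point close to a query hyperplane, that is, almost orthogonal to its normal. Jain et al. [12] gave the first hash families for this task. Bilinear [15] and multilinear [16] functions followed, each supported by a comparison of collision curves. These comparisons raise a basic question: which curves can a hash family have?

The main known lower bounds address this question only in part. Most compare one angle with independent random points [2, 3, 4, 13, 17], whereas a search guarantee compares near angles with far ones. O'Donnell, Wu and Zhou [19] compare two distances, but need the far collision probability to exceed 2^{−Θ(d)}, and they ask for bounds without that restriction. An index typically uses a far collision probability of about 1/n, so the restriction fails when d = O(log n). Better exponents are known to exist in this regime [7, 14].

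This paper answers the question in that regime, for data-independent schemes and fixed angles. First, *we characterize all limits of p(t)^{2/d}*, in the locally averaged sense of Definition 2. Every scheme is matched, at all angles at once, by a mixture of simple cap schemes. Second, *we obtain the exact storage–query trade-off* when the near and far inner products form finite unions of intervals and the near ones avoid ±1. The cost counts buckets and candidates, and does not include the time to evaluate hash functions. Third, *we prove sharp LSH bounds on the sphere and in Euclidean space with no restriction on the far collision probability*. This settles the question of [19] for these two spaces.

Section 2 sets up the problem. Section 3 reviews earlier work, defines cap hashing and states the main theorems. Section 4 proves that no other profiles exist. Section 5 derives explicit optima, and Section 6 concludes.

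## 2. Problem Formulation

The database consists of n points of the unit sphere S^{d−1}, and a query is a unit vector w. For a point x write t = ⟨w, x⟩. If w is the normal of a hyperplane, the angle between x and that hyperplane is α = arcsin|t|. Let σ be the uniform probability measure on the sphere, and let P_t be the law of a uniformly random pair with inner product t. Logarithms are natural unless a base is shown.

**Definition 1** *A scheme is a random countable family of buckets (A_j, B_j), chosen independently of the database. Here A_j, B_j ⊂ S^{d−1} are jointly measurable in the point and the randomness. Bucket j stores x if x ∈ A_j, and w probes it if w ∈ B_j. The costs, assumed positive and finite, and the collision curve are*

$$U=\mathbf E\sum_j\sigma(A_j),\qquad V=\mathbf E\sum_j\sigma(B_j),\qquad p(t)=\frac{\mathbf E\sum_jP_t(A_j\times B_j)}{\sqrt{UV}} .$$

A hash family is a random pair (h, g) of functions with countable range, one for points and one for queries. It is a scheme with U = V = 1 and p(t) = **P**[h(x) = g(w)]. Multiple tables, and the Hamming-radius lookup used in [16], are schemes too.

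Rotating all buckets by a common uniformly random rotation changes none of U, V and p, so we assume that this has been done. Since P_t(A×B) ≤ min(σ(A), σ(B)),

$$p(t)\le \min(U,V)/\sqrt{UV}\le 1. \tag{1}$$

**Definition 2** *A sequence of schemes with d → ∞ has profile φ if φ: (−1,1) → [0,1] is continuous and*

$$\Big(\int_I p(t)\,dt\Big)^{2/d}\longrightarrow\max_I\varphi$$

*for every compact interval I ⊂ (−1,1) of positive length.*

A sequence has at most one profile. If p^{2/d} converges locally uniformly to a continuous function, that function is the profile.

## 3. Cap Hashing

### 3.1. Related Work

**Hyperplane hashing:** The multilinear hash (MH) of even order m has p = ½ − ½(2α/π)^m [16]. The bilinear hash (BH) is the case m = 2 [15]. The angle hash (AH) has half the collision probability of BH, and the embedding hash (EH) has p = arccos(t²)/π [12]. Aumüller et al. [4] began the systematic study of general collision curves and gave Gaussian filters for hyperplane and annulus queries.

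**Logarithmic dimension:** Becker et al. [7] introduced spherical cap filters for n = 2^{Θ(d)}, and Laarhoven [14] derived trade-offs from caps of unequal size. The closest lower bound is due to Kirshanova and Laarhoven [13]. They use spherical rearrangement to show that caps are optimal when the far points are uniformly random. Our construction is a modest variant of those in [4, 7, 14]. The main contribution is the converse, which controls all angles simultaneously.

**Proof techniques:** Conditioning on a prefix of one input and a suffix of the other is a standard device of information theory and communication complexity; see [5]. Passing from two-point spaces to Gaussians by the central limit theorem follows Gross [10]. Related comparisons between two joint laws appear in distributed estimation [11], in distributed testing [20], and in reverse hypercontractivity for even functions [18]. Section 4.3 is a support argument for generalized convex functions in the sense of Beckenbach [6].

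### 3.2. Random Cap Hashing

For real a < b define

$$M_{a,b}(t)=\frac{2(t-a)(b-t)}{b-a}.$$

On (a,b) this is the harmonic mean of t − a and b − t, so it increases strictly when the interval grows. Its positive part is 2-Lipschitz. For −1 ≤ a < b ≤ 1 put

$$\varphi_{a,b}(t)=\frac{M_{a,b}(t)_+}{1-t^2}.$$

An *envelope* is the supremum of a family of such functions, the empty supremum being 0. Envelopes are continuous on (−1,1).

Suppose t = tanh z, a = tanh(z₀ − ℓ) and b = tanh(z₀ + ℓ). The subtraction formula for tanh gives

$$\varphi_{a,b}(t)=\frac{[\cosh 2\ell-\cosh 2(z-z_0)]_+}{\sinh 2\ell}. \tag{2}$$

Thus the height μ = sup φ_{a,b} equals tanh ℓ, and μ + 1/μ = 2(1 − ab)/(b − a). This identity also holds, with μ = 1, if a = −1 or b = 1.

Let c = (a+b)/2 and v = (b−a)/2, and let κ > 0 satisfy μ ≤ min(κ, 1/κ). Then v ≤ φ_{a,b}(c) ≤ min(κ, 1/κ), and

$$(1-\kappa v)(1-v/\kappa)\ \ge\ 1+v^2-(\mu+1/\mu)v\ =\ v^2+ab\ =\ c^2 .$$

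Hence there are e, e′ ∈ ℝ² with |e|² = 1 − κv, |e′|² = 1 − v/κ and ⟨e, e′⟩ = c.

**Definition 3** *Let Π consist of the first two rows of a uniformly random orthogonal matrix. The cap bucket with parameters (a, b, κ) is*

$$A=\{x:|\Pi x-e|\le 1/d\},\qquad B=\{w:|\Pi w-e'|\le 1/d\}.$$

**Lemma 1** *For the cap bucket, σ(A)^{2/d} → κv and σ(B)^{2/d} → v/κ. Moreover P_t(A×B)^{2/d} → vφ_{a,b}(t) locally uniformly on (−1,1), and P_t(A×B) = 0 when |t − c| > v + O(1/d).*

**Proof** For uniform x, the vector Πx has density Θ(d)(1 − |ξ|²)^{(d−4)/2}. This gives the first two limits.

A 2×2 block O of a random orthogonal matrix has density Θ(d²) det(I − OᵀO)^{(d−5)/2} on the contractions [9, Ch. 7]. Let Γ_t be the Gram matrix of (x, w) and Γ that of (Πx, Πw). After a linear change of variables, (Πx, Πw) has density

$$\Theta(d^2)\,\det(\Gamma_t-\Gamma)^{(d-5)/2}\,(1-t^2)^{-(d-3)/2}$$

on the set where Γ_t − Γ is positive semidefinite. On the two discs defining the bucket, the determinant is v² − (t−c)² + O(1/d) = vM_{a,b}(t) + O(1/d). Each disc has area Θ(d^{−2}), and the remaining claims follow. □

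The main theorem says that these buckets generate every possible profile.

**Theorem 1**

*(a) Every sequence of schemes with d → ∞ has a subsequence with a profile, and every profile φ is an envelope. More precisely, if φ(t) > 0, then some φ_{a,b} ≤ φ agrees with φ at t. If (U/V)^{1/d} → κ ∈ (0,∞), then φ ≤ min(κ, 1/κ).*

*(b) For every envelope φ there are hash families with p^{2/d} → φ locally uniformly. More generally, let U_d, V_d ≥ 1 satisfy (U_d/V_d)^{1/d} → κ ∈ (0,∞), and suppose φ ≤ min(κ, 1/κ). Then the same limit is attained by schemes with independent buckets and costs U_d e^{o(d)} and V_d e^{o(d)}.*

**Proof of (b)** First let φ = φ_{a,b}. Draw an infinite sequence of independent cap buckets with κ = 1. Let h(x) be the first j with x ∈ A_j, and let g(w) be the first j with w ∈ B_j. Then

$$p(t)=\frac{P_t(A\times B)}{2\sigma(A)-P_t(A\times B)},$$

and Lemma 1 applies. For the general statement, take ⌈U_d(κv)^{−d/2}⌉ independent cap buckets with parameter κ. Lemma 1 gives both costs and the curve.

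A maximum of finitely many φ_{a,b} is obtained by choosing one of the hash families uniformly, or by joining the lists of buckets. On a compact set, every nonzero envelope is a uniform limit of finite subenvelopes, so a diagonal argument applies. For φ = 0, use buckets that have one side empty. □

Part (a) is proved in Section 4. We first show how it reduces the design of an index to a problem in two real parameters.

Let the near set 𝒩 and the far set ℱ be disjoint finite unions of closed intervals of positive length in [−1,1], with 𝒩 ⊂ (−1,1). Suppose n^{2/d} → ν ∈ (1,∞). Call ρ_u, ρ_q ≥ 0 *achievable* if there are schemes such that:

- U ≤ n^{ρ_u+o(1)} and V ≤ n^{ρ_q+o(1)};
- every pair with t ∈ 𝒩 shares a bucket with probability at least ½;
- every pair with t ∈ ℱ shares at most n^{ρ_q−1+o(1)} buckets in expectation.

Such an index has at most n^{1+ρ_u+o(1)} entries in expectation. A query meets at most n^{ρ_q+o(1)} buckets and far candidates in expectation.

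**Theorem 2** *Under these assumptions, (ρ_u, ρ_q) is achievable if and only if for every t ∈ 𝒩 there are −1 ≤ a < b ≤ 1 with*

$$\varphi_{a,b}(t)\ge\nu^{-(\rho_u+\rho_q)/2},\qquad \sup_{\mathcal F\cap(-1,1)}\varphi_{a,b}\le\nu^{-1+(\rho_q-\rho_u)/2},\qquad \sup\varphi_{a,b}\le\nu^{-|\rho_u-\rho_q|/2}.$$

**Proof** Suppose the pair is achievable. Add buckets with one side empty until U = n^{ρ_u+o(1)} and V = n^{ρ_q+o(1)}, so that κ = ν^{(ρ_u−ρ_q)/2}. Pass to a subsequence with a profile φ. The guarantees and (1) give the three inequalities for φ. The function φ_{a,b} supporting φ at t inherits them.

Conversely, fix a small ε > 0. By compactness, finitely many of the given functions have maximum at least e^{−ε}ν^{−(ρ_u+ρ_q)/2} throughout 𝒩. Join their lists of cap buckets, with U_d = n^{ρ_u} and V_d = n^{ρ_q}, and repeat independently ⌈e^{εd}⌉ times. For large d, a near pair shares at least one bucket in expectation. By independence it shares one with probability at least 1 − 1/e.

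The other requirements hold up to a factor e^{εd+o(d)}. This includes far pairs with t close to ±1. Indeed, if (a,b) stays away from that endpoint, the collision probability vanishes near it. Otherwise φ_{a,b} tends to 1 there, and (1) suffices. Finally let ε → 0 slowly. □

## 4. Optimality of Cap Hashing

We show that a profile cannot have a peak sharper than that of a cap with the same value and slope. At a sharp peak, the inner product of a suitably weighted colliding pair has small variance. A large collision probability forces that pair to have large conditional entropies. We bound the first quantity from below in terms of the second.

### 4.1. A Variance–Entropy Inequality

For a density q on ℝ², with h denoting differential entropy, let

$$H(q)=h(x\mid y)+h(y\mid x),\qquad R(q)=\inf_{\psi,\chi}\operatorname{Var}_q\big(xy-\psi(x)-\chi(y)\big).$$

The infimum is over square-integrable functions. Write Ψ_λ(N) = N²/(1 + λ²N²).

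**Lemma 2** *For every λ ∈ ℝ and N > 0 there is β > 0 with the following property. Every probability density q = F(x)G(y)e^{λxy}, with F, G ≥ 0 bounded and compactly supported, satisfies*

$$R(q)\ \ge\ \Psi_\lambda(N)+\beta\,\big(H(q)-\log(2\pi eN)\big).$$

**Proof** We prove this for |λ|N < 1 with β = 2N²/(1 + λ²N²)². Letting N increase to 1/|λ| then gives

$$\lambda^2R\ge\tfrac12+\tfrac12\big(H-\log(2\pi e/|\lambda|)\big).$$

This covers |λ|N ≥ 1 with β = 1/(2λ²), because u²/(1+u²) = ½ + ½ tanh(log u) ≤ ½ + ½ log u for u ≥ 1.

Put τ = λN = tanh z. Multiplying x and y by s > 0 replaces (λ, R, H) by (λ/s², s⁴R, H + 2 log s), and the claim is unchanged if N is replaced by s²N. We may therefore assume N = 1 − τ² and λ = sinh z cosh z. The claim becomes

$$\cosh^2(2z)\,R(q)\ \ge\ 2H(q)-2\log 2\pi+4\log\cosh z-\operatorname{sech}^2z. \tag{3}$$

*(Step 1) The discrete cube.* Let f, g: ℝ → ℝ be Lipschitz and bounded above and below by positive constants. Let ψ, χ be bounded and continuous. Under **E**_z, let (x_i, y_i), 1 ≤ i ≤ k, be independent pairs of signs with law (1 + τx_iy_i)/4 = e^{zx_iy_i}/(4 cosh z). Evaluate f and ψ at k^{−1/2}Σx_i, and evaluate g and χ at k^{−1/2}Σy_i.

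Let Q be this law reweighted by fg, and put Φ_k(ε) = **E**_{z+ε}[fg e^{−ε(ψ+χ)}]. Then

$$(\log\Phi_k)''(0)=\operatorname{Var}_Q\Big(\sum_i x_iy_i-\psi-\chi\Big)-k(1-\tau^2). \tag{4}$$

Given (x_{<i}, y_{>i}), the weight of Q is the product of a function of x_{≥i}, the factor 1 + τx_iy_i, and a function of y_{≤i}. So x_{>i}, x_i, y_i, y_{<i} form a Markov chain. The pair (x_i, y_i) has conditional law

$$q_i\ \propto\ (1+\tau x_iy_i)\,e^{u_ix_i+v_iy_i}.$$

Here u_i, v_i = O(k^{−1/2}) uniformly, since flipping one sign changes log f or log g by O(k^{−1/2}).

Let Z_i be x_iy_i minus its projection, in L²(q_i), onto the sums of a function of x_i and a function of y_i. By the Markov property,

$$\mathbf E_Q[Z_i\mid x,y_{>i}]=\mathbf E_Q[Z_i\mid x_{<i},y]=0 .$$

Each of ψ, χ, x_jy_j and Z_j, for j ≠ i, is determined by one of these two conditionings. So the Z_i are orthogonal, and the variable in (4) has inner product **E**_Q Z_i² with Z_i. By Bessel's inequality its variance is at least Σ**E**_Q Z_i².

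In L²(q_i), the orthogonal complement of the sums is spanned by x_iy_i/q_i. Therefore

$$\mathbf E_{q_i}Z_i^2=\frac{16}{\sum_{x_i,y_i} 1/q_i}=\frac{1-\tau^2}{\cosh^2u_i\cosh^2v_i-\tau^2\sinh^2u_i\sinh^2v_i}\ge(1-\tau^2)(1-u_i^2-v_i^2).$$

Now consider the sum of the two conditional relative entropies,

$$J_k=\mathbf E_Q\log\frac{f}{\mathbf E_z[f\mid y]}+\mathbf E_Q\log\frac{g}{\mathbf E_z[g\mid x]} .$$

Expand the first by the chain rule in increasing order of i, and the second in decreasing order. Each term compares a sign of variance 1 − τ² with its exponential tilt by u_i or v_i. Hence

$$J_k=\tfrac12(1-\tau^2)\sum_i\mathbf E_Q(u_i^2+v_i^2)+O(k^{-1/2}).$$

Combining these estimates gives (log Φ_k)″(0) ≥ −2J_k − O(k^{−1/2}).

*(Step 2) The Gaussian limit.* By the central limit theorem, Φ_k(ε) converges for real ε to its counterpart Φ(ε) for a standard Gaussian pair of correlation tanh(z+ε). The Fourier expansion

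$$\Phi_k(\varepsilon)=\sum_{S\subset[k]}\tanh(z+\varepsilon)^{|S|}\,\widehat{fe^{-\varepsilon\psi}}(S)\,\widehat{ge^{-\varepsilon\chi}}(S)$$

and Cauchy–Schwarz show that the Φ_k are analytic and uniformly bounded on a complex disc around 0. By Vitali's theorem their derivatives at 0 converge.

Given y, the variables x_i − τy_i are independent, bounded and centered, with variance 1 − τ². So **E**_z[f | y] differs from its Gaussian counterpart by o(1), uniformly in y, and likewise for g. Thus J_k tends to its Gaussian counterpart J, and (log Φ)″(0) ≥ −2J.

The Gaussian pair has log-density

$$L=\log\cosh z-\log2\pi-\tfrac12(x^2+y^2)\cosh^2z+xy\sinh z\cosh z .$$

With q ∝ fg e^L, the last inequality reads

$$\operatorname{Var}_q(\partial_zL-\psi-\chi)+\mathbf E_q\,\partial_z^2L\ \ge\ -2J. \tag{5}$$

*(Step 3) Identifying the terms.* Let γ be the standard Gaussian measure, and let 𝒯 be the conditional expectation operator of the Gaussian pair. Then

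$$\Phi(0)J=\int\big[(\mathcal Tg)f\log f+(\mathcal Tf)g\log g-g\,(\mathcal Tf)\log\mathcal Tf-f\,(\mathcal Tg)\log\mathcal Tg\big]\,d\gamma .$$

So both sides of (5) are continuous under bounded almost-everywhere convergence of f and g to nonzero limits. Hence (5) holds for all nonzero, bounded, compactly supported f, g ≥ 0, and so for the density in the lemma.

Finally, J = −H(q) − **E**_q[2L + ½(x²+y²) + log 2π] and ∂²_zL = sech²z − (x²+y²) cosh 2z + 2xy sinh 2z. The second moments cancel in −2J − **E**_q∂²_zL, which equals the right side of (3).

The coefficient of xy in ∂_zL is cosh 2z. On the compact support of q, its other terms can be absorbed into ψ and χ. Bounded continuous functions are dense in the marginal L² spaces, so taking the infimum in (5) proves (3). □

### 4.2. Excluding Sharp Peaks

Fix a sequence of schemes. The inner product of two independent uniform points has density k_d(t) = Θ(√d)(1 − t²)^{(d−3)/2}. Let W_d be the measure p(t)k_d(t)dt.

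Pass to a subsequence along which d^{−1} log W_d(I) converges in [−∞, 0] for every open interval I with rational endpoints. Let S(t) be the infimum of these limits over I ∋ t. Then S is upper semicontinuous. For compact C and open O, a covering argument gives the usual large deviation bounds [8, §4.1]:

$$\limsup\tfrac1d\log W_d(C)\le\max_CS,\qquad\liminf\tfrac1d\log W_d(O)\ge\sup_OS. \tag{6}$$

By subdivision, the same bounds hold with W_d weighted by e^{dθ(t)} and S replaced by S + θ, for any continuous θ. Put N(t) = e^{2S(t)}. By (1), 0 ≤ N(t) ≤ (1 − t²)₊ on ℝ.

**Lemma 3** *Suppose that N(t₀) > 0, that K > 0, and that for all t near t₀,*

$$S(t)\le S(t_0)-\lambda_0(t-t_0)-\tfrac K2(t-t_0)^2. \tag{7}$$

*Then K ≤ λ₀² + N(t₀)^{−2}.*

The hypothesis is only local, and another peak may be exponentially higher. We must therefore confine the inner product to a window, which destroys the product form needed in Lemma 2. Step 3 recovers that form one coordinate at a time.

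**Proof** Let (7) hold on [t₀ − 4η, t₀ + 4η] ⊂ (−1,1). Fix 0 < δ ≤ Kη/6 and λ with |λ − λ₀| ≤ δ. Implicit constants may depend on these numbers.

*(Step 1) A tilted colliding pair.* Let ω denote an outcome of the scheme's randomness together with a bucket index. Let m be the product of the law of that randomness and counting measure, divided by √(UV). By Cauchy–Schwarz,

$$\int\sqrt{\sigma(A_\omega)\sigma(B_\omega)}\,dm\le1. \tag{8}$$

The shell {x : d ≤ |x|² ≤ d+1} has volume 𝒱 = (2πe)^{d/2}e^{o(d)}. Let Ã_ω and B̃_ω be the sets of its points whose directions lie in A_ω and B_ω. For x, y in the shell, T = ⟨x,y⟩ is within 1 of d times the inner product of their directions.

Let Q be the law of (ω, X, Y) whose density with respect to dm dx dy is

$$\frac{1}{\mathcal V^2D(\lambda)}\,\mathbf 1_{\tilde A_\omega}(x)\,\mathbf 1_{\tilde B_\omega}(y)\,e^{\lambda T}\,\mathbf 1\{|T-dt_0|\le3\eta d\},$$

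where D(λ) normalizes. Write Λ_d = d^{−1} log D, so that Λ_d″(λ) = Var_Q(T)/d. From (6) and (7),

$$-o(1)\ \le\ \Lambda_d(\lambda)-S(t_0)-\lambda t_0\ \le\ \frac{(\lambda-\lambda_0)^2}{2K}+o(1). \tag{9}$$

Since δ|u| − Ku²/2 < 0 for |u| > 2δ/K, the same bounds give

$$Q\big(|T/d-t_0|>3\delta/K\big)\le e^{-\Omega(d)}. \tag{10}$$

*(Step 2) The entropies are large.* Write D = ∫D_ω dm, where D_ω is the contribution of ω. For a fixed ω with D_ω > 0, the joint entropy of (X,Y) is log(𝒱²D_ω) − λ**E**[T | ω]. The marginal entropies are at most log(𝒱σ(A_ω)) and log(𝒱σ(B_ω)). Hence

$$\mathcal H:=h(X\mid Y,\omega)+h(Y\mid X,\omega)\ \ge\ 2\log\mathcal V-2\lambda\mathbf ET+2\,\mathbf E\log\frac{D_\omega}{\sqrt{\sigma(A_\omega)\sigma(B_\omega)}} .$$

The law of ω is (D_ω/D)dm, so by Jensen's inequality and (8) the last expectation is at least log D. Using (9) and (10),

$$\mathcal H\ge d\log(2\pi eN_\lambda)-o(d),\qquad N_\lambda:=N(t_0)\,e^{-6|\lambda|\delta/K}. \tag{11}$$

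*(Step 3) Recovering the product form.* Define the events

$$E_i=\Big\{\Big|\sum_{j<i}(X_jY_j-t_0)\Big|\le\eta d,\ \ \Big|\sum_{j>i}(X_jY_j-t_0)\Big|\le\eta d\Big\},\qquad C_i=\{|X_i|,|Y_i|\le d^{1/4}\},$$

and let G_i = E_i ∩ C_i.

The marginal law of (X,Y) is rotation invariant. A partial sum of the X_jY_j equals ¼(|Π(X+Y)|² − |Π(X−Y)|²) for a coordinate projection Π. Given |X|, |Y| and T, concentration on the sphere places it within ηd/2 of (rank Π)T/d, except with probability e^{−Ω(d)}. Together with (10) and the tail bound for one coordinate, this gives, uniformly in i,

$$Q(E_i^c)\le e^{-\Omega(d)},\qquad Q(C_i^c)\le e^{-\Omega(\sqrt d)}. \tag{12}$$

For large d, the inequalities defining G_i imply |T − dt₀| ≤ 3ηd. So the window can be dropped from the density on G_i.

Condition on G_i and on Ξ_i = (ω, X_{<i}, Y_{>i}). The first sum in E_i now depends only on Y_{<i}, and the second only on X_{>i}. The conditional density is therefore the product of a function of x_{≥i}, the factor e^{λx_iy_i}, and a function of y_{≤i}. It follows that X_{>i}, X_i, Y_i, Y_{<i} form a Markov chain. Also, the conditional density q_i of (X_i, Y_i) has the form required by Lemma 2.

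The chain rule, applied in opposite orders to X and Y, gives

$$\mathcal H\le\sum_i\big[h(X_i\mid Y_i,\Xi_i)+h(Y_i\mid X_i,\Xi_i)\big].$$

Conditioning further on the indicator of G_i lowers each entropy by at most the entropy of that indicator. On G_i^c each entropy is at most log(2√(d+1)). By (12),

$$\mathcal H\le\sum_i\mathbf E\big[\mathbf 1_{G_i}H(q_i)\big]+o(1). \tag{13}$$

*(Step 4) The variance is large.* On the square |x|, |y| ≤ d^{1/4} we have |xy| ≤ √d. Under q_i, all the conditional laws of one coordinate given the other therefore dominate e^{−2|λ|√d} times a common probability measure. So conditional expectation from one coordinate to the other shrinks oscillation by the factor 1 − e^{−2|λ|√d}.

Start from xy, and alternately subtract the conditional mean given x and given y. The subtracted terms have mean zero from the second on. From the third on, each is minus the conditional mean of the previous one. They therefore decay geometrically. The process converges uniformly on the square, and measurably in Ξ_i, to a function

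$$\zeta_i=xy-\psi(x)-\chi(y),\qquad |\zeta_i|\le e^{O(\sqrt d)},$$

whose two conditional means vanish. In particular **E**_{q_i}ζ_i² = R(q_i). Set ζ_i = 0 off the square, and also when Q(G_i | Ξ_i) = 0.

Evaluate ζ_i at (X_i, Y_i) and let Z_i = ζ_i**1**_{E_i}. The Markov property gives

$$\mathbf E[Z_i\mid\omega,X,Y_{>i}]=\mathbf E[Z_i\mid\omega,X_{<i},Y]=0 .$$

Thus **E**Z_i = 0 and **E**[Z_iT] = **E**[Z_iX_iY_i] = **E**Z_i².

For j > i, the variable ζ_j is determined by (ω, X, Y_{>i}), so **E**[Z_iζ_j] = 0. Consequently

$$|\mathbf E[Z_iZ_j]|=|\mathbf E[Z_i\zeta_j\mathbf 1_{E_j^c}]|\le e^{O(\sqrt d)}e^{-\Omega(d)} .$$

It follows that

$$\operatorname{Var}T\ \ge\ 2\,\mathbf E\Big[T\sum_iZ_i\Big]-\mathbf E\Big(\sum_iZ_i\Big)^2\ \ge\ \sum_i\mathbf E\big[\mathbf 1_{G_i}R(q_i)\big]-o(1).$$

Apply Lemma 2 with N = N_λ to every q_i, and use (11), (12) and (13). We obtain liminf Λ_d″(λ) ≥ Ψ_λ(N_λ).

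*(Step 5) Conclusion.* By (9),

$$\int_{-\delta}^{\delta}(\delta-|u|)\,\Lambda_d''(\lambda_0+u)\,du=\Lambda_d(\lambda_0+\delta)+\Lambda_d(\lambda_0-\delta)-2\Lambda_d(\lambda_0)\le\frac{\delta^2}K+o(1).$$

Since Λ_d″ ≥ 0, Fatou's lemma gives 1/K ≥ inf Ψ_λ(N_λ), with the infimum over |λ − λ₀| ≤ δ. Letting δ → 0 yields 1/K ≥ Ψ_{λ₀}(N(t₀)), which is the claim. □

### 4.3. From Peaks to Envelopes

**Lemma 4** *Let a < s₁ < s₂ < b be real numbers. If N ≤ M_{a,b} at s₁ and at s₂, then N ≤ M_{a,b} on [s₁, s₂].*

**Proof** Write M = M_{a,b}. If the claim fails, the upper semicontinuous function N/M attains a maximum μ > 1 at an interior point t₀ of [s₁, s₂]. Then ϑ = ½ log(μM) touches S from above at t₀.

A direct computation gives 2MM″ = M′² − 4, and hence ϑ″ = −ϑ′² − M^{−2}. So (7) holds with λ₀ = −ϑ′(t₀) and any K < λ₀² + μ²N(t₀)^{−2}. This contradicts Lemma 3. □

**Proof of Theorem 1(a)** Let N₀ = N(t₀) > 0. For θ ∈ [0,1] define

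$$M^\theta(t_0+u)=N_0\,\big(1+2\theta u/N_0\big)\big(1-2(1-\theta)u/N_0\big).$$

For 0 < θ < 1 this is M_{a,b} with a = t₀ − N₀/(2θ) and b = t₀ + N₀/(2(1−θ)).

Let Θ₋ be the set of θ for which M^θ > N somewhere to the left of t₀. Define Θ₊ likewise on the right. Both sets are open in [0,1]. Since N vanishes outside (−1,1), we have 0 ∈ Θ₋ and 1 ∈ Θ₊.

The two sets are disjoint. Otherwise they share some θ ∈ (0,1), and there are s₁ < t₀ < s₂ with M^θ(s_i) > N(s_i) ≥ 0. Shrinking (a,b) slightly keeps these two inequalities and makes M_{a,b}(t₀) < N₀, contrary to Lemma 4.

Since [0,1] is connected, some θ ∈ (0,1) lies in neither set. The corresponding M_{a,b} is at most N everywhere and equals N at t₀. In particular (a,b) ⊂ (−1,1).

Thus N is a supremum of functions (M_{a,b})₊, and so it is continuous. Dividing W_d by k_d and using (6) shows that the subsequence has profile φ = N/(1 − t²), with the stated support property. By uniqueness, this applies to every profile. The last assertion of (a) follows from (1). □

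## 5. Applications

### 5.1. Point-to-Hyperplane Search

**Corollary 1** *Let 0 < r < s < 1. Call a point near if |t| ≤ r and far if |t| ≥ s, and let n^{2/d} → ν ∈ (1,∞). Let v ∈ (s,1) solve v − s²/v = (1 − s²)/ν. The least ρ for which (ρ, ρ) is achievable is*

$$\rho^*=\log_\nu\frac{v(1-r^2)}{v^2-r^2}.$$

**Proof** The function φ_{−v,v}(t) = (v² − t²)₊/(v(1 − t²)) is nonincreasing in |t|. It equals 1/ν at ±s and ν^{−ρ*} at ±r. So (ρ\*, ρ\*) is achievable by Theorem 2.

Conversely, every φ_{a,b} is a profile. If it is at most 1/ν at ±s, Lemma 4 shows that it is at most φ_{−v,v} on [−s,s]. Theorem 2 at t = r now gives ρ ≥ ρ\*. □

As ν → 1, that is, as d/log n grows, ρ\* tends to (1+r²)(1−s²)/((1−r²)(1+s²)). For r → 0 this is the exponent of the Gaussian filters in [4].

**Table 1.** Exponent ρ for r → 0 and s = ½ (α = 30°). For AH, BH, EH and MH it is log p₁/log p₂, where p₁ and p₂ are the near and far collision probabilities.

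| Method | ρ |
|---|---|
| MH, m = 4 | 0.982 |
| AH | 0.922 |
| BH | 0.855 |
| EH | 0.798 |
| Gaussian filters [4] | 0.600 |
| Optimum, d = 20 log₂ n | 0.587 |
| Optimum, d = 4 log₂ n | 0.534 |
| Optimum, d = log₂ n | 0.366 |

By (2) and its limiting cases, the family of functions φ_{a,b} is invariant under translations of z = artanh t. So an annulus query whose near and far sets are a common translate, in z, of those above has the same trade-off as the hyperplane query.

### 5.2. Point-to-Point Search

**Corollary 2** *Consider data-independent, possibly asymmetric hash families with d → ∞.*

*(a) Fix 0 < θ₁ < θ₂ < π. Suppose pairs on S^{d−1} collide with probability at least p₁ at angles up to θ₁, and at most p₂ at angles from θ₂ on. Then*

$$1-p_1^{2/d}\ \ge\ \frac{\tan^2(\theta_1/2)}{\tan^2(\theta_2/2)}\,\big(1-p_2^{2/d}\big)-o(1).$$

*(b) Fix c > 1. Suppose pairs in ℝ^d collide with probability at least p₁ at distances up to 1, and at most p₂ at distances from c on. Then*

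$$1-p_1^{2/d}\ \ge\ \big(1-p_2^{2/d}\big)/c^2-o(1).$$

*Both bounds are attained for every limiting value of p₂^{2/d} in [0,1).*

**Proof** (a) It suffices to consider a subsequence that has a profile and along which p₁^{2/d} and p₂^{2/d} converge. We may assume that the second limit is less than 1. For a = cos θ₀ and θ ≤ θ₀,

$$\varphi_{a,1}(\cos\theta)=1-\frac{\tan^2(\theta/2)}{\tan^2(\theta_0/2)} .$$

Choose θ₀ ∈ [θ₂, π) so that this equals lim p₂^{2/d} at θ₂. Apply Lemma 4 on [cos θ₂, 1] to the interval (a − ε, 1 + ε), using N(1) = 0, and let ε → 0. The profile is then at most φ_{a,1} at cos θ₁, which is the bound.

For equality, assign x to the first of a sequence of random caps {x : ⟨u_j, x⟩ ≥ cos(θ₀/2)} that contains it. The collision probability is nonincreasing in the angle. By the cap and wedge volume estimates of [7], its 2/d-th power tends to φ_{a,1}.

(b) Restrict the family to a sphere of radius ϱ > c/2. Two points at distance Δ on it have tan²(θ/2) = Δ²/(4ϱ² − Δ²). Apply (a) and let ϱ → ∞.

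For equality, use ball carving as in [1]: assign each point to the first ball containing it in a Poisson stream of balls of radius ϱ₀ ≥ c/2. The collision probability at distance Δ is the volume of the intersection of two such balls divided by that of their union. It is nonincreasing in Δ, and its 2/d-th power tends to (1 − Δ²/(4ϱ₀²))₊. □

When p₂^{2/d} approaches 1, the limiting bound in (b) becomes the familiar log p₁/log p₂ ≥ 1/c² of [19]. At the other extreme it shows that a family with no far collisions has p₁ ≤ (1 − c^{−2})^{d/2}e^{o(d)}.

## 6. Conclusions

We determined all collision profiles of data-independent schemes on the sphere at the scale relevant to dimension Θ(log n). They are the envelopes of a two-parameter family, and cap buckets realize all of them. At this scale, multilinear bits, other embeddings and multi-probe rules therefore cannot produce a profile that caps do not. The characterization yields exact storage–query trade-offs for hyperplane and annulus search, and sharp LSH bounds for arbitrarily small far collision probabilities.

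The results do not cover hash functions learned from the database, angles that shrink with d, factors of size e^{o(d)}, or the time needed to locate the buckets. The question of [19] for Hamming space is not settled here.
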